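# Shallow Transformers Cannot Learn Linear Regression In-Context: An Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear regression is the standard test problem for in-context learning. When the covariance changes between prompts, depth is known to be necessary for attention-only models with linear or ReLU attention. For the full architecture, with softmax, feedforward layers and normalization, it has remained open whether a few wide layers suffice. We prove unconditionally that they do not. For an explicit distribution of noiseless Gaussian regression tasks in dimension $d+1$, a transformer of any fixed depth needs size $\exp(d^{\Omega(1)})$ to improve noticeably on predicting zero. Against any fixed polynomial size, a polynomial condition number is enough. In contrast, $O(\log d)$ layers of polynomial size solve the same tasks. The bound allows arbitrary masks and positional encodings, and it extends to sampled chain of thought.

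## 1 Introduction

A pre-trained transformer can infer a task from examples in its prompt, an ability called *in-context learning* (ICL). Much of the theory of ICL concerns linear regression [1, 2, 3]. If all prompts share one covariance matrix, a single attention layer is enough, because the inverse covariance can be stored in the weights [4].

If the covariance varies, the model must perform the inversion itself. The standard constructions use gradient descent [3] or Newton's iteration [5], at a depth that grows with the condition number $\kappa$. Gatmiry et al. [6] asked how much depth is necessary, and proved an $\Omega(\log\kappa)$ bound for attention-only models with linear or ReLU attention. That bound does not carry over to the full architecture. A normalization layer can divide, and a wide feedforward layer can multiply many numbers at once. In any fixed dimension, constant depth suffices for every $\kappa$.

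This paper asks whether constant depth and *polynomial size* suffice as the dimension grows. The answer is no, even on average over Gaussian prompts and even for very low accuracy. Our results are the following.

1. At every fixed depth, size $\exp(d^{\Omega(1)})$ is needed to reduce the risk from the trivial value $1$ to $0.99$. At polynomial size, depth $\Omega(\log\log d)$ is needed. The bound is explicit for exponentially large weights, and it holds for arbitrary real weights once $\kappa$ is large enough (Theorem 2).
2. Depth $L$ and size $d^{O(d^{O(1/L)})}$ suffice for every condition number and accuracy, once $L$ exceeds an absolute constant (Theorem 1).
3. At constant depth and polynomial size, a sampled chain of thought must have length $\Omega(d)$ before it helps (Theorem 3).

### 1.1 Related Works

The closest result is the bound of [6]. Among general lower bounds, Chen, Peng and Wu [7] treat finite-precision decoders whose width is a small power of the prompt length, on a function composition task. Dooley et al. [8] bound the VC dimension of real-valued softmax transformers. They deduce that fixed-size models cannot compute some non-explicit symmetric functions or read distant bits of a real number. Neither work gives a superpolynomial size bound for a learning task.

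For ReLU networks, Safran [9] proves an exponential depth hierarchy by using piecewise linearity. Vardi and Shamir [10] show that separations under well-spread distributions would imply new threshold-circuit lower bounds. Our covariates are thin in one direction, at a scale chosen after the size bound, so we obtain no such Boolean consequence.

Our proof borrows several ideas. Weighting two groups of variables in the ratio $\sqrt2$ is due to Limaye, Srinivasan and Tavenas [11]; see also [12]. The rank measure, in which one group lowers degrees and the other raises them, is a relative of shifted partial derivatives. To our knowledge, its use in this form comes from the depth-five lower bound [13]. We need a version for high degree, analytic gates and approximate equality, so we prove it in full as a tool (Lemma 2). That taking roots preserves constant depth was shown for arithmetic circuits in [14]. We count activation patterns as in [15] and use a sublevel-set argument in the style of [16]. Our contribution is the passage from these algebraic statements to average prediction error.

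**Notation.** Vectors are bold. For a polynomial $Q$, $\|Q\|_{\max}$ is its largest coefficient in absolute value. Constants in $O(\cdot)$ are absolute unless we say that a parameter is fixed. All arithmetic is exact real arithmetic.

## 2 Problem Setup

### 2.1 In-Context Regression

**Data Generation.** Fix $0<\eta\le1$. A task is a vector $\mathbf b\sim N(0,I_d/d)$. Given $\mathbf b$, each example $(\mathbf x,y)$ is drawn independently as
$$
\mathbf z\sim N(0,I_d),\qquad y\sim N(0,1),\qquad t=\langle\mathbf b,\mathbf z\rangle+\eta y,\qquad \mathbf x=(\mathbf z,t),
$$
with $\mathbf z$ and $y$ independent. Thus $\mathbf x\in\mathbb R^{d+1}$ is a centered Gaussian vector, and $y=\langle\mathbf w,\mathbf x\rangle$ exactly, for $\mathbf w=(-\mathbf b,1)/\eta$.

The covariance has $d-1$ eigenvalues equal to $1$. The other two have product $\eta^2$ and sum $1+\|\mathbf b\|^2+\eta^2$. Hence $\kappa\le16/\eta^2$ whenever $\|\mathbf b\|^2\le2$, which has probability $1-e^{-\Omega(d)}$.

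**Risk.** A prompt is $(\mathbf x_1,y_1,\dots,\mathbf x_n,y_n,\mathbf x)$, with all examples drawn from one task. The risk of a predictor $G$ is
$$
\mathcal R_\eta(G)=\mathbb E\,|G(\text{prompt})-y|^2 .
$$
The zero predictor has risk $1$. Least squares has risk $0$ as soon as $n\ge d+1$.

### 2.2 Transformer Architecture

**Definition 1 (Attention).** A head sends token $\mathbf h_i$ to $\sum_{j\in J_i}a_{ij}V\mathbf h_j$, where the mask $J_i$ is any nonempty set of positions. The weights $a_{ij}$ are obtained from the scores $\mathbf h_i^TW_{ij}\mathbf h_j+c_{ij}$ by softmax, ReLU or the identity. The parameters $W_{ij},c_{ij}$ may depend on both positions. Multi-head attention sums several heads.

**Definition 2 (Feedforward and Normalization Layers).** These act on each token by
$$
\mathbf h\mapsto A_3\big(\sigma(A_1\mathbf h)\odot A_2\mathbf h\big)
\qquad\text{and}\qquad
\mathbf h\mapsto A_5\Big(A_4\mathbf h\big/\sqrt{1+\|A_4\mathbf h\|^2}\Big).
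$$
The maps $A_j$ are affine, and $\sigma$ is ReLU, GELU, SiLU, sigmoid or tanh. This covers gated and ungated layers, as well as LayerNorm and RMSNorm with a positive stabilizer.

**Definition 3 (Transformer Networks).** The pairs $(\mathbf x_i,y_i)$ and $(\mathbf x,0)$ are embedded affinely, and arbitrary positional vectors are added. Constant tokens may be inserted. A block is a residual multi-head attention layer followed by a residual feedforward layer, with optional normalization before and after each. The output is an affine function of the last token, or one coordinate of a softmax of such functions.

The class $\mathcal G(L,S,W)$ consists of the networks with at most $L$ blocks, *size* at most $S$, and parameters bounded by $W$ in absolute value. The size is the maximum of the sequence length, the number of heads and all vector dimensions. Parameters may depend on $d$, $n$ and $\eta$.

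## 3 In-Context Least Squares

We first show what depth, or very large width, can achieve.

**Theorem 1 (Upper Bound).** *Let $n=d+1$ and let $r\ge2$ be an integer. There is an architecture with $\lceil\log_r d\rceil+O(1)$ blocks and size $d^{O(r)}$ whose infimal risk is $0$ for every $\eta$. For $r=2$, weights bounded by $\eta^{-2}2^{O(d^2)}$ give risk at most $2^{-d}$.*

*Proof.* The network has three parts.

**Feature Representation.** As in Hsu et al. [17], we form monomial features without error and average them by attention. A gated layer multiplies exactly, since $ab=\mathrm{ReLU}(a)b-\mathrm{ReLU}(-a)b$. One such layer and one uniform head over the context give the query token
$$
\hat\Sigma=\tfrac1n\sum_i\mathbf x_i\mathbf x_i^T,\qquad \hat{\mathbf c}=\tfrac1n\sum_i y_i\mathbf x_i .
$$

**Determinants.** Almost surely $y=A/D$, where
$$
D=\det\hat\Sigma>0,\qquad A=-\det\begin{bmatrix}\hat\Sigma&\hat{\mathbf c}\\ \mathbf x^T&0\end{bmatrix}.
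$$
Each determinant is an entry of a product of $O(d)$ matrices of order $d^{O(1)}$, whose entries are affine in those of the given matrix with bounded coefficients [18]. We multiply these matrices in groups of $r$, which takes $d^{O(r)}$ products of $r$ scalars per block.

For $r=2$ the products are exact. For larger $r$, take the sigmoid $\sigma$ and a point $c$ with $\sigma^{(r)}(c)\ne0$. As in [19], Taylor's formula gives, locally uniformly,
$$
a_1\cdots a_r=\lim_{\delta\to0}\frac{1}{(2\delta)^r\sigma^{(r)}(c)}\sum_{\mathbf e\in\{\pm1\}^r}e_1\cdots e_r\,\sigma\big(c+\delta\langle\mathbf e,\mathbf a\rangle\big).
$$

**Division.** Following [2], we divide by normalizing. Normalizing $(A,KD)$ produces the output $KA/\sqrt{1+A^2+K^2D^2}$. With exact products, this is bounded by $|y|$ in absolute value and tends to $y$ as $K\to\infty$. Its risk therefore tends to $0$. For fixed $K$ the output is always bounded by $K$, so bounded convergence handles approximate products.

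For $r=2$, the relative error is at most $(D^{-2}+y^2)/K^2$. The variable $D$ is independent of $y$, and equals $\eta^2n^{-n}$ times a product of $n$ chi-squared variables. Hence $D\ge\eta^22^{-O(d^2)}$ except with probability $n2^{-4n}$. Taking $K=\eta^{-2}2^{O(d^2)}$ proves the last claim. ∎

## 4 Lower Bound for In-Context Linear Regression

### 4.1 Risk Analysis

Throughout, $C$ is a sufficiently large absolute constant.

**Assumption 1 (Size and Depth).** $d\ge C$, $L\ge1$, $S=d^s$ with $s\ge1$, and
$$
\tau:=(2s)^{C^L}\le d .
$$

**Theorem 2 (Lower Bound).** *Under Assumption 1, the following hold for every context length $n<S$.*

*(a) If $2^{-S}\le\varepsilon\le1/S$ and $\eta\le\varepsilon^\tau$, then every $G\in\mathcal G(L,S,2^S)$ satisfies*
$$
\mathcal R_\eta(G)\ge1-\varepsilon .
$$

*(b) There is $\eta_0=\eta_0(d,S,L)>0$ such that, for $\eta\le\eta_0$, every $G\in\mathcal G(L,S,\infty)$ satisfies $\mathcal R_\eta(G)\ge1-2^{-S}$.*

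*Remark 1.* Taking $\varepsilon=1/S$ in (a) gives three consequences.

- For fixed $L$ and $s$, the value $\eta=d^{-s\tau}$ is hard. A polynomial condition number thus defeats any fixed depth and polynomial size.
- For $\eta=d^{-d}$, the theorem applies whenever $(2s)^{C^L+1}\le d$. At fixed depth, risk $0.99$ therefore requires $\log_d S\ge\frac12d^{1/(C^L+1)}$.
- For the same $\eta$, polynomial size requires $L=\Omega(\log\log d)$. By Theorem 1, $L=O(\log d)$ suffices within the same weight bound.

### 4.2 Proof Sketch of Theorem 2

The query label enters the prompt only through $t=\langle\mathbf b,\mathbf z\rangle+\eta y$. A useful predictor must therefore change its output as $t$ crosses a narrow window around $\langle\mathbf b,\mathbf z\rangle$. We show that a shallow network almost never does so. The four lemmas below are proved in Appendix B.

**Approximation Theory.** A *circuit* is a sequence of gates. Each gate applies a univariate function to an affine combination of the inputs and earlier gates. The output is one more affine combination, and the depth is the largest number of gates on a path. A *spline circuit of complexity $M$* has at most $M$ gates, each piecewise polynomial with at most $M$ intervals and degree at most $M$. Coefficients are unrestricted.

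**Lemma 1 (Circuit Form).** *There is an absolute integer $C_0$ such that, under Assumption 1, each $G\in\mathcal G(L,S,\infty)$ is computed by an* exact circuit *of depth at most $C_0L$ with at most $S^{C_0}$ gates of the types $u^2$, $e^u$, $1/u$, $u^{-1/2}$ and $\sigma(u)$. If $G\in\mathcal G(L,S,2^S)$, some spline circuit of depth at most $C_0L$ and complexity $S^{C_0}$ is within $2^{-3S}$ of $G$ on all prompts with entries bounded by $2^S$.*

**Algebraic Theory.** The next lemma gives a matrix power that stays far from the Taylor expansion of every small shallow circuit.

**Lemma 2 (Hard Polynomial).** *Let $d\ge C$ and $1\le k\le d^{1/10}$. There are $m\le d$ variables $\boldsymbol\xi$ and a strictly lower triangular $d\times d$ matrix $E(\boldsymbol\xi)$, each entry zero or a variable, with the following properties.*

1. *$E^{k+1}=0$, and the only nonzero entry of $E^k$ is $P:=(E^k)_{d,1}$.*
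2. *Consider a circuit in $\boldsymbol\xi$ with at most $M\ge1$ gates and depth at most $\Delta$, each gate analytic at the value it receives at $\boldsymbol\xi_0$. Let $Q$ be the degree-$k$ part of its Taylor expansion there. If $k\ge(4R)^{2^\Delta}$ for an integer $R\ge10\log_dM+22$, then*
$$
\|Q-aP\|_{\max}\ge|a|\,d^{-2k}\qquad\text{for all }a\in\mathbb R .
$$

For the remaining lemmas, fix
$$
R=\lceil10(C_0+1)s\rceil+22,\qquad k=(4R)^{2^{C_0L+1}}. \tag{1}
$$
For $C$ large enough, $k^{10}\le\tau\le d$, so Lemma 2 provides $E$ and $P$.

**Lemma 3 (Rare Crossings).** *Let $F(\boldsymbol\xi,t)$ be obtained from either circuit of Lemma 1 by an affine substitution. Let $\varphi$ be a polynomial of degree $k$ with top homogeneous part $aP$, where $a\neq0$. For $c\in\mathbb R$ and $w,\rho>0$, let $X$ be the set of $\boldsymbol\xi\in[0,\rho]^m$ for which $\mathbf 1[F(\boldsymbol\xi,t)>c]$ is not constant on the window $|t-\varphi(\boldsymbol\xi)|\le w$. Then*
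$$
\frac{\mathrm{vol}(X)}{\rho^m}\le\frac{2kd^kN}{\rho}\left(\frac{w\,d^{2k}}{|a|}\right)^{1/k}.
$$
*For the spline circuit, $N=S^{O(L^2)}$. For the exact circuit, $N$ is finite and depends only on $d,S,L$.*

**Statistical Theory.** A small linear change of the context moves the center of the window by a matrix inverse. This lets us apply Lemma 3 around a typical prompt.

Let a bar denote clipping to $[-S,S]$. Regard a function $F$ of the prompt as a function $F(y)$ of the query label, with $\mathbf b$, $\mathbf z$ and the context held fixed. Define
$$
\mathrm{Osc}(F)=\mathbb E\sup_{|y|,|y'|\le S}|F(y)-F(y')| .
$$

**Lemma 4 (Insensitivity).** *In the setting of Theorem 2(a), $\mathrm{Osc}(\bar G)\le\varepsilon^2$. For a suitable $\eta_0$, the same holds in the setting of (b) with $\varepsilon=2^{-S}$.*

*Proof of Theorem 2.* Clipping is a contraction, so $(G-y)^2\ge\bar y^2-2\bar G\bar y$. The variable $\bar y$ is centered and independent of $\bar G(0)$. Therefore
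$$
\mathbb E[\bar G\bar y]=\mathbb E\big[(\bar G(y)-\bar G(0))\,\bar y\big]\le\mathrm{Osc}(\bar G)+2S^2\,\mathbb P(|y|>S).
$$
Since $\varepsilon\ge2^{-S}$, Gaussian tail bounds give
$$
\mathcal R_\eta(G)\ge\mathbb E\bar y^2-2\,\mathbb E[\bar G\bar y]\ge1-2\,\mathrm{Osc}(\bar G)-\varepsilon^2. \tag{2}
$$
By Lemma 4, this is at least $1-3\varepsilon^2\ge1-\varepsilon$. ∎

## 5 Chain of Thought and Beyond

### 5.1 Sampled Tokens

Suppose the model generates $T$ tokens before it answers. Each is sampled from a softmax output over a vocabulary of size $2\le V\le S$, and its fixed embedding is appended to the sequence. The size bound includes these tokens.

**Theorem 3 (Chain of Thought).** *Suppose Assumption 1 holds, $2^{-S}\le\varepsilon\le S^{-4}$ and $\eta\le\varepsilon^\tau$. If $T\le\log_V(1/\varepsilon)$, then every such model with $L$ blocks, size $S$ and weights bounded by $2^S$ has risk at least $1-1/S$.*

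*Proof.* Fix a transcript $\pi$. Its tokens are constants, so the answer $G_\pi$ and the $T$ next-token probabilities along $\pi$ all belong to $\mathcal G(L,S,2^S)$. Let $p_\pi$ be the product of these probabilities. Given the prompt, the mean clipped answer is $F=\sum_\pi p_\pi\bar G_\pi$, and $|F|\le S$. Changing one factor at a time and applying Lemma 4 gives
$$
\mathrm{Osc}(F)\le V^T(1+ST)\,\varepsilon^2\le S^2\varepsilon\le S^{-2}.
$$
The derivation of (2) applies with $F$ in place of $\bar G$. The risk is thus at least $1-3S^{-2}$. ∎

For fixed $L$ and $s\ge2$, take $\eta=d^{-d}$ and $\varepsilon=\eta^{1/\tau}$. For large $d$, the model then needs more than $d/(s\tau)=\Omega(d)$ tokens.

### 5.2 Uniformly Bounded Condition Number

The lower bound does not rest on rare tasks with large $\|\mathbf b\|$. Conditioning on $\|\mathbf b\|^2\le2$ at most doubles $\mathrm{Osc}$ and leaves (2) valid. Theorems 2 and 3 therefore also hold for this truncated prior, under which every task has $\kappa\le16/\eta^2$.

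## 6 Conclusion

Polynomial width cannot replace depth in in-context linear regression with varying covariance. At every sufficiently large fixed depth, the required size is $\exp(d^{\Theta(1)})$, and much smaller models do essentially no better than predicting zero.

We have not determined the exact depth needed at polynomial size, which lies between $\Omega(\log\log d)$ and $O(\log d)$. Our constants are large, and the theorem says nothing about constant condition numbers. It also does not cover models that exploit rounding or periodic activations to read low-order bits of their inputs.

## A Relevant Lemmas

We use two standard groups of facts.

**Proposition 1 (Counting in the Plane).** *Any $\nu\ge2$ real polynomials of degree at most $D$ in two variables realize at most $(4e\nu D)^2$ sign vectors in $\{-1,0,1\}^\nu$ (Warren's bound, in the form of [20]). Two bivariate polynomials of degrees $D_1,D_2$ have at most $D_1D_2$ common zeros with nonsingular Jacobian (Bézout).*

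**Proposition 2 (O-minimality [21, 22]).** *Call a set or function* definable *if it is first-order definable over the real field with $\exp$ and $\mathrm{erf}$. The domain of a definable function on a subset of $\mathbb R^m$ is the union of a null set and an open set on which the function is continuous. In a definable family of subsets of $\mathbb R$, the number of isolated points is uniformly bounded.*

The following isomorphism belongs to the theory of Hermite reciprocity; see [23]. We give a direct proof.

**Lemma 5 (Toeplitz Lemma).** *Let $U_a$ be the space of forms of degree $a$ in $u_0,\dots,u_\nu$, and put $u_l=0$ for other indices $l$. Multiplication by the matrix $(u_{j-i})_{0\le i\le a,\ 0\le j\le a+\nu}$ is a bijection*
$$
U_a^{\,a+\nu+1}\longrightarrow U_{a+1}^{\,a+1}.
$$

*Proof.* The dimensions agree, so we prove injectivity. Identify monomials with multisets of indices. In the monomial bases, column $(A,j)$ has a one in each admissible row $(A\cup\{j-i\},i)$. Give a row $(A',i)$ the potential
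$$
\sum_{\text{pairs }\{l,l'\}\text{ in }A'}|l-l'|+i^2-ai .
$$

Write $A=\{l_1\le\dots\le l_a\}$, and set $l_0=0$ and $l_{a+1}=\nu$. The integer intervals $[l_i+i,\ l_{i+1}+i]$ partition $\{0,\dots,a+\nu\}$. So exactly one $i^*$ satisfies $l_{i^*}\le j-i^*\le l_{i^*+1}$.

Within column $(A,j)$, passing from $i$ to $i+1$ changes the potential by
$$
2\big(i-\#\{l\in A:l<j-i\}\big)+1 .
$$
This is negative for $i<i^*$ and positive for $i\ge i^*$. The column thus has a unique row of least potential.

That row determines the column, because $j-i^*$ is the $(i^*+1)$-th smallest element of its multiset. Ordering the columns by their least potential makes the matrix unitriangular. ∎

## B Supplementary Materials for Section 4

### B.1 Proof of Lemma 1

A transformer is a composition of $O(L)$ stages. Each stage is an affine map or a parallel application of products, activations, softmax, or the map $u\mapsto(1+u)^{-1/2}$ to a sum of squares. Products are exact combinations of squares. Softmax coordinates have the form
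$$
p_j=\Big(\sum_l e^{u_l-u_j}\Big)^{-1}.
$$
This gives the exact circuit.

Now let inputs and weights be bounded by $2^S$. A stage at most squares the largest magnitude and multiplies it by $2^{O(S)}$. Since $C^L\le\tau\le S$, all intermediate values are at most $2^{S^2}$, where softmax counts as a single stage. Each stage is $2^{O(S^2)}$-Lipschitz within distance $1/2$ of the values it receives. It therefore suffices to approximate each stage there to accuracy $O(2^{-A})$, with $A=S^4$.

In softmax, replace $e^u$ by $e^{\min(u,A)}$. If this changes $p_j$, both the old and new values are at most $e^{-A}$. The denominator now lies in $[1,Se^A]$.

It remains to approximate the univariate functions to accuracy $2^{-2A}$. Suppose a function is analytic and bounded by $2^{O(A)}$ on a complex disc. Then its Taylor polynomial of degree $O(A)$ achieves this accuracy on the concentric disc of half the radius.

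For $1/u$ and $u^{-1/2}$, apply this on $O(A)$ dyadic intervals covering $[1/2,2^{O(A)}]$. For the clipped exponential and the smooth activations, apply it on $O(A)$ unit intervals. On each of the two remaining rays, these functions are within $2^{-2A}$ of an affine function. ReLU is already a spline. ∎

### B.2 Proof of Lemma 2

**Operators.** Put $\beta=d^{1/10}$, $\alpha=\beta^{\sqrt2}$ and $B=4k^2$. The variables $\boldsymbol\xi$ are $v_0,\dots,v_{m_1}$ and $u_0,\dots,u_{m_2}$, where
$$
m_1=\lfloor(\alpha-1)B\rfloor,\qquad m_2=\lfloor(\beta-1)B\rfloor .
$$
There are at most $d$ of them. A polynomial has bidegree $(i,j)$ if it is homogeneous of degree $i$ in $\mathbf v$ and $j$ in $\mathbf u$. Its *imbalance* is $\omega(i,j)=j-\sqrt2\,i$.

For $i+j\le k$, let $H_{i,j}$ be the space of polynomials of bidegree $(B-i,B+j)$, with the monomials as an orthonormal basis. Set $h=\dim H_{0,0}$.

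Increasing $j$ by one multiplies the dimension by $\frac{B+j+1+m_2}{B+j+1}$. Increasing $i$ by one divides it by $\frac{B-i+m_1}{B-i}$. These ratios are within a factor $e^{2k/B}$ of $\beta$ and $\alpha$ respectively. Hence
$$
\tfrac12h\beta^{\omega(i,j)}\le\dim H_{i,j}\le2h\beta^{\omega(i,j)}. \tag{3}
$$

Let $u_l$ act by multiplication. Let $v_l$ act by the transpose of multiplication: it divides a monomial by $v_l$ when possible, and sends it to zero otherwise. All these operators commute, and each has norm at most $1$. A polynomial $f$ of bidegree $(i,j)$ thus defines a linear map $[f]\colon H_{0,0}\to H_{i,j}$.

**A Polynomial of Large Rank.** Walk $k$ steps from $(0,0)$, increasing $j$ when $\omega\le0$ and $i$ otherwise. Along this walk, $-2\le\omega\le1$. Call the spaces visited $H^{(0)},\dots,H^{(k)}$, and call the endpoint $(q,p)$.

For step $\ell$, Lemma 5 or its transpose gives a matrix of variables and zeros that maps a sum of copies of $H^{(\ell-1)}$ bijectively onto a sum of copies of $H^{(\ell)}$. Each side uses at most $2\beta^2B$ copies. By (3), this block has dimension at most $\Lambda:=4\beta^3Bh$.

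Set $w_\ell=\lfloor2k\Lambda/\dim H^{(\ell)}\rfloor$. Let $A_\ell$ be the $w_\ell\times w_{\ell-1}$ matrix with as many disjoint copies of the block as fit, padded with zeros. As a map
$$
A_\ell\colon (H^{(\ell-1)})^{w_{\ell-1}}\to(H^{(\ell)})^{w_\ell},
$$
it has rank at least $2k\Lambda-\Lambda$ and nullity at most $\Lambda$. So $A_k\cdots A_1$ acts with rank at least $k\Lambda$.

By (3), $w_\ell\le64k^3\beta^5\le64d^{4/5}$. The rank of a block matrix is at most the sum of the ranks of its blocks. Hence some entry $P$ of the polynomial matrix $A_k\cdots A_1$ satisfies
$$
r:=\operatorname{rank}[P]\ge\frac{k\Lambda}{w_0w_k}\ge\frac{h}{2w_k}\ge\frac hd .
$$

Keep only the column of $A_1$ and the row of $A_k$ that produce $P$. Place the matrices $A_\ell$ on the block subdiagonal of $E$. The total order is at most $128d^{9/10}\le d$. Insert zero rows and columns before the last index to reach order $d$. This proves property 1.

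The coefficients of $P$ are nonnegative integers with sum at most $d^k$. So $[P]$ is an integer matrix of norm at most $d^k$. It has a nonzero $r\times r$ minor, so its $r$ largest singular values have product at least $1$. Its $\lceil r/2\rceil$-th singular value is therefore at least $d^{-k}$. Consequently,
$$
\operatorname{rank}Y<\frac h{2d}\quad\Longrightarrow\quad\|Y-[P]\|\ge d^{-k}. \tag{4}
$$

**Shallow Circuits Have Small Rank.** Translate $\boldsymbol\xi_0$ to the origin, and work with Taylor expansions modulo terms of degree above $k$. Put $K_0=1$ and $K_{\ell+1}=4RK_\ell^2$, so that $K_\Delta=(4R)^{2^\Delta-1}<k$.

We construct an ideal $I$, generated by bihomogeneous polynomials with $|\omega|\ge R$, with the following property. For each gate at depth $\ell$, all its bihomogeneous components of degree above $K_\ell$ lie in $I$.

Consider a gate at depth $\ell+1$ with input $g$, and write $K=K_\ell$. For $1\le i+j\le K$,
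$$
|\omega(i,j)|=\frac{|j^2-2i^2|}{j+\sqrt2\,i}\ge\frac1{2K}.
$$
By induction, $g\equiv g(0)+g_++g_-$ modulo $I$. Here $g_+$ and $g_-$ collect the components of degree at most $K$ with positive and negative imbalance.

Every component of $g_+^{2RK}$ and $g_-^{2RK}$ has $|\omega|\ge R$. Add these components to $I$. There are at most $(k+1)^2\le d$ of them. Now $(g_++g_-)^{4RK}\in I$. The gate is a power series in $g-g(0)$, so it is congruent to a polynomial of degree at most $4RK^2$. Since $I$ is bihomogeneous, the induction step follows.

The component $Q_{q,p}$ of $Q$ therefore lies in $I$. It is a sum of at most $Md$ products $ff'$ of complementary bidegrees with $|\omega(f)|\ge R$. Because $\omega(q,p)\le1$, one of the two factors has imbalance at most $1-R$. The operators commute, so we may apply that factor first. By (3), $\operatorname{rank}[ff']\le2h\beta^{1-R}$. Hence
$$
\operatorname{rank}[Q_{q,p}]\le2Mdh\beta^{1-R}\le2hd^{-1.1}<\frac h{2d}.
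$$
By (4), $\|[Q_{q,p}-aP]\|\ge|a|d^{-k}$. This polynomial has at most $d^k$ monomials, each acting with norm at most $1$. One of its coefficients is thus at least $|a|d^{-2k}$ in absolute value. ∎

### B.3 Proof of Lemma 3

**A Crossing Gives a Root.** Treat the comparison with $c$ as a final gate with two pieces. Freezing one piece of each gate gives a circuit whose gates are analytic at every value they receive. For spline circuits this is clear. In exact circuits, the inputs to $1/u$ and $u^{-1/2}$ remain positive.

For $\boldsymbol\xi\in X$, take the first gate whose piece varies over the window, and freeze all earlier gates. The input of this gate is analytic and nonconstant in $t$, and it meets a breakpoint. Let $g$ be this input minus the least breakpoint it meets. Let $\psi(\boldsymbol\xi)$ be the least root of $g(\boldsymbol\xi,\cdot)$ in the window, and let $\mu<\infty$ be its multiplicity.

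The function $\psi$ is definable, as is the set on which $(g,\mu)$ takes a given value. There are countably many such values. By Proposition 2, $X$ has an open subset $X^\circ$ of full measure on which $\psi$ is continuous and $(g,\mu)$ is locally constant.

On $X^\circ$, $\psi$ is a simple root of $\partial_t^{\mu-1}g$, so it is analytic. Taylor's formula in $t$ then gives, locally,
$$
g(\boldsymbol\xi,t)=(t-\psi(\boldsymbol\xi))^\mu\,\tilde g(\boldsymbol\xi,t),\qquad \tilde g\text{ analytic and nonvanishing}. \tag{5}
$$

**The Root Differs from $\varphi$.** Fix $\boldsymbol\xi_0\in X^\circ$ and put $t_0=\psi(\boldsymbol\xi_0)$. Solve the Vandermonde system
$$
\sum_{l=1}^kc_l\,l^{-j}=\mathbf 1[j=1],\qquad1\le j\le k .
$$
For small $\delta>0$, define
$$
\psi_\delta(\boldsymbol\xi)=-\frac\delta\mu\sum_{l=1}^kc_l\log|g(\boldsymbol\xi,t_0+l\delta)| .
$$
Insert (5) and expand
$$
\log|t_0+l\delta-\psi|=\log(l\delta)-\sum_{j\ge1}\frac{(\psi-t_0)^j}{j\,(l\delta)^j}.
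$$
The terms with $2\le j\le k$ cancel, and those with $j>k$ have order above $k$ at $\boldsymbol\xi_0$. The contribution of $\tilde g$ to each Taylor coefficient tends to zero with $\delta$. So the coefficients of $\psi_\delta$ of degrees $1,\dots,k$ converge to those of $\psi$.

Each $\psi_\delta$ is a circuit of depth at most $C_0L+1$ with at most $k(S^{C_0}+1)\le S^{C_0+1}$ analytic gates. By (1), Lemma 2 applies, and its conclusion passes to the limit. The degree-$k$ Taylor part of $\varphi$ is $aP$ at every point.

Put $f=\psi-\varphi$ and $\lambda=|a|d^{-2k}$. We have shown that at every point of $X^\circ$,
$$
|f|\le w\qquad\text{and}\qquad|\partial_{i_k}\cdots\partial_{i_1}f|\ge\lambda\ \text{ for some }i_1,\dots,i_k. \tag{6}
$$

**Measure Estimate.** Set $a_j=w^{1-j/k}\lambda^{j/k}$. Follow the chain of derivatives in (6), and take the last $j<k$ at which the derivative has magnitude at most $a_j$. This shows that each point of $X^\circ$ lies in a set of the form
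$$
\{|f_j|\le a_j,\ \ |\partial_if_j|\ge a_{j+1}\},
$$
where $f_j$ is a partial derivative of $f$ of order $j<k$. There are at most $kd^k$ such sets.

Let $N$ bound the number of points of $X^\circ$, on any line in direction $i$, at which $f_j$ takes a prescribed value and $\partial_if_j\ne0$. By change of variables, each of the sets meets such a line in length at most
$$
2Na_j/a_{j+1}=2N(w/\lambda)^{1/k}.
$$
Fubini's theorem gives the stated inequality.

**Bounding $N$.** For exact circuits, the points counted are isolated points of a level set of $f_j$ on the line, taken within the set where $f$ is locally $C^k$. These level sets form a definable family. Its parameters are the weights, the substitution, the coefficients of $\varphi$, the numbers $c,w,\rho$, the line and the level. There are finitely many architectures for given $S$ and $L$, so Proposition 2 gives a uniform $N$.

For spline circuits, put $M=S^{C_0}$, $\Delta=C_0L$ and $D=M^\Delta$. Consider the plane spanned by the line and the $t$-direction. Once the pieces at lower depths are fixed, those at the next depth are determined by the signs of at most $M^2$ polynomials of degree at most $D$. By Proposition 1, at most $(4eM^2D)^{2\Delta}$ patterns occur on the plane. So only $M^{O(\Delta^2)}$ pairs $(g,\mu)$ occur along the line.

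Fix one pair and let $\hat g=\partial_t^{\mu-1}g$. Implicit differentiation expresses $f_j$ as a rational function of $(\boldsymbol\xi,\psi)$ of degree $O(kD)$, whose denominator is a power of $\partial_t\hat g$. Each counted point gives a common zero, in the plane, of $\hat g$ and the level equation with its denominator cleared. This zero is nonsingular, because $\partial_t\hat g\ne0$ and $\partial_if_j\ne0$. Bézout's theorem allows $O(kD^2)$ such zeros. Since $k\le S$, we obtain $N=S^{O(L^2)}$. ∎

### B.4 Proof of Lemma 4

Let $F$ be the spline circuit in case (a) and the exact circuit in case (b). Let $\mathcal E_c$ be the event that $\mathbf 1[F(y)>c]$ is not constant on $|y|\le S$. This event depends only on $\mathbf b$, $\mathbf z$ and the context, and
$$
\mathrm{Osc}(\bar F)=\int_{-S}^S\mathbb P(\mathcal E_c)\,dc . \tag{7}
$$

**Perturbing the Task.** Put $\rho=\varepsilon^6$. For $\boldsymbol\xi\in[0,\rho]^m$ and $E=E(\boldsymbol\xi)$, make the replacement
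$$
\mathbf z_i\mapsto(I-E)^T\mathbf z_i\quad(i\le n),\qquad\mathbf b\mapsto(I-E)^{-1}\mathbf b .
$$
Keep the labels and the query vector $\mathbf z$. The coordinates $t_i=\langle\mathbf b,\mathbf z_i\rangle+\eta y_i$ do not change, so the new context is affine in $\boldsymbol\xi$. The last query coordinate becomes $\varphi(\boldsymbol\xi)+\eta y$, where
$$
\varphi(\boldsymbol\xi)=\mathbf z^T(I-E)^{-1}\mathbf b=\sum_{j=0}^k\mathbf z^TE^j\mathbf b .
$$
The top part of this polynomial is $aP$, where $a$ is the last coordinate of $\mathbf z$ times the first coordinate of $\mathbf b$. We have $|a|\ge\rho^2$ except with probability at most $2\sqrt d\,\rho$.

**The Distribution Barely Changes.** For a unitriangular matrix $A$, the Kullback–Leibler divergence of $N(0,AA^T)$ from $N(0,I)$ is $\frac12\|A-I\|_F^2$. Here $\|E\|_F\le d\rho$ and $\|(I-E)^{-1}-I\|_F\le2d\rho$. For each fixed $\boldsymbol\xi$, the total divergence is thus at most $\frac12(n+4)d^2\rho^2$. By Pinsker's inequality, the replacement changes $\mathbb P(\mathcal E_c)$ by at most $S^2\rho$.

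**Averaging.** Draw $\boldsymbol\xi$ uniformly, and condition on the unperturbed data. When $|a|\ge\rho^2$, apply Lemma 3 with $w=S\eta$. This gives
$$
\mathbb P(\mathcal E_c)\le S^2\rho+2\sqrt d\,\rho+\frac{2kd^kN}{\rho}\left(\frac{S\eta\,d^{2k}}{\rho^2}\right)^{1/k}.
$$

In case (a), $N=S^{O(L^2)}$ and $k\le d\le S\le1/\varepsilon$. The last term is then at most $\rho$ provided that $\eta\le\varepsilon^{C_1k(k+L^2)}$, for an absolute constant $C_1$. By (1), this exponent is at most $\tau$ when $C$ is large enough. In case (b), $N$ does not depend on $\eta$ or on the weights, so the last term is at most $\rho$ for all $\eta$ below some $\eta_0(d,S,L)$.

In both cases $\mathbb P(\mathcal E_c)\le2S^2\rho$, and (7) gives
$$
\mathrm{Osc}(\bar F)\le4S^3\rho\le4\varepsilon^3 .
$$
This settles case (b), where $F=G$.

In case (a), all underlying Gaussian coordinates are bounded by $S$ except with probability at most $S^3e^{-S^2/2}$. When they are, every prompt in the window has entries bounded by $2^S$. Lemma 1 then yields
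$$
\mathrm{Osc}(\bar G)\le4\varepsilon^3+2\cdot2^{-3S}+2S^4e^{-S^2/2}\le\varepsilon^2 . \qquad∎
$$
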